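\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remarks}[theo]{Remarks}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\prooftheo}[1]{\medskip\noindent\textbf{Proof of Theorem \ref{#1}.} }
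\newcommand{\proofprop}[1]{\medskip\noindent\textbf{Proof of Proposition \ref{#1}.} }
\newcommand{\step}[1]{\smallskip\noindent\underline{\it #1.} }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\title[Gaussian fields indexed by convex sets]{Extremes of Gaussian random fields indexed by planar convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $W$ be white noise in the plane, and let $K$ be a convex body of unit area whose boundary is $C^\infty$ and positively curved. We prove the exact asymptotics
$$\pk{\sup_{C\subset K,\ C\text{ convex}}W(C)>u}\sim e^{\cP\,\Omega(K)u^{2/3}}\Psi(u),\qquad u\to\infty .$$
Here $\Psi$ is the standard normal tail, $\Omega(K)$ is the affine perimeter and $\cP$ is a universal constant of Piterbarg type. We also consider fields that behave locally like white noise and whose variance is maximal over all convex sets of a prescribed measure. For these we find the term of order $u^{2/3}$ in the logarithm of the tail, and show that high exceedances occur near the sets of largest affine perimeter. The results are applied to the planar Shepp statistic and to the limit of the Kolmogorov--Smirnov statistic over convex sets.

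\section{Introduction}

Let $X(t)$, $t\in E$, be a centered Gaussian field with maximal variance $1$, and let $\Psi$ be the tail of the standard normal law. For $E\subset\R^d$, the double-sum method of Pickands and Piterbarg \cite{Pic,Pit96} gives the exact asymptotics of $\pk{\sup_EX>u}$ in terms of the set $\cL$ of maximum variance and the local structure of $X$ near it. The set $\cL$ may be a point \cite{Pit96,DHL,Nov}, a segment \cite{DHJ}, a smooth curve, as in the work of Liu \cite{Liu}, or a manifold \cite{Pit21}. A recent survey is \cite{DHR}.

A principal motivation in \cite{DHJ,Liu} is the Shepp statistic. For Brownian motion it is the largest value of white noise over intervals of length at most $T$, that is, over convex sets of measure at most $T$. We study the same question in the plane. Let $W$ be planar white noise, let $|\cdot|$ denote area, and let $\cC(D)$ be the family of nonempty compact convex subsets of a convex body $D$. Our two basic examples are
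\begin{equation}\label{two}
\sup_{C\in\cC(K)}W(C)\qquad\text{and}\qquad\sup_{C\in\cC(D),\ |C|\le T}W(C).
\end{equation}
In the first, the variance is maximal for one convex curve, namely $\partial K$. In the second, it is maximal for every convex curve in $D$ enclosing area $T$. The plane is the last dimension in which the question makes sense, since in dimension three and higher white noise is unbounded on convex sets \cite{Dud}.

The index sets in \eqref{two} are infinite dimensional, with $\varepsilon$-entropy of order $1/\varepsilon$ in the canonical metric, and the double-sum method does not apply. Tail bounds for set-indexed fields were obtained by entropy methods in \cite{AS,Sam}, and \cite{Sam} treats convex sets. The order of magnitude of the logarithm of the closely related Wills functional is characterized for general index sets in \cite{Mou}; see also \cite{DGZ}. For convex sets, such methods bound the ratio of the tail to $\Psi(u)$ by $\exp(O(u^{2/3}))$, but they do not identify the constant in the exponent. Exact results for infinite-dimensional index sets are available when one point alone determines the tail \cite{Tal}, and for special functionals such as $\ell^p$-norms \cite{Lif}. To our knowledge, neither the exact asymptotics nor the constant in the exponent was known for either supremum in \eqref{two}.

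Our main result, Theorem \ref{Th1}, gives the exact asymptotics for a class of fields that includes the first example. If $|K|=1$ and $\partial K$ is $C^\infty$ with curvature $\kappa>0$, it reads
\begin{equation}\label{intro}
\pk{\sup_{C\in\cC(K)}W(C)>u}\sim\exp\left(\cP^1u^{2/3}\int_{\partial K}\kappa^{1/3}ds\right)\Psi(u),\qquad u\to\infty,
\end{equation}
where $\cP^1\in(0,\infty)$ does not depend on $K$. No power of $u$ appears, and the multiplicative constant is exactly $1$.

Theorem \ref{Th2} concerns fields that behave locally like white noise and whose variance is maximal over all convex sets of a given measure. There we obtain the logarithm of the tail up to $o(u^{2/3})$, together with the shape of the sets at which a high level is exceeded. In the second example of \eqref{two}, these sets are asymptotically ellipses, provided that an ellipse of area $T$ fits in $D$.

We use several known ideas. The passage from the tail to the Laplace transform is due to Lifshits \cite{Lif}. The Gaussian form of the Wills functional is due to Vitale \cite{Vit}, and its monotonicity under contractions is proved in \cite{Mou}. The affine perimeter has a long history in the study of random and lattice convex polygons \cite{RS,Bar,VZ,AB}. From that literature we take the decomposition into tangent triangles and the superadditivity along a parabola. These tools give only logarithmic precision. The exact formula \eqref{intro} comes from an argument in which two copies of the noise are cut and reconnected at a place where both are nearly flat, in the spirit of the path switching of \cite{KM}.

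The paper is organized as follows. Section 2 treats a maximum of the variance at one smooth convex body, and Section 3 a maximum over a level set of a measure. Section 4 gives applications. The proofs are in Section 5, and three general Gaussian lemmas are collected in the Appendix.

\section{Maximum variance attained at a smooth convex body}

A convex body is a compact convex subset of $\R^2$ with nonempty interior. Families of convex sets carry the Hausdorff metric. Throughout, $\mu$ is a measure on $\R^2$ with a continuous positive density $p$. White noise with control measure $\nu$ is denoted by $W_\nu$. On $\cC(D)$ we always take its continuous version, which exists for bounded densities \cite{Dud}.

For a convex body $K$, let $L_K(d\theta)$ be the length of the part of $\partial K$ with outer normal in $d\theta$, and let $\varrho_K$ be the density of the absolutely continuous part of $L_K$. Let $x_K(\theta)$ be a point of $\partial K$ with outer normal $\theta$. It is unique unless $\theta$ is an atom of $L_K$. The weighted affine perimeter of $K$ is
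$$\Omega_\mu(K)=\int_0^{2\pi}\varrho_K(\theta)^{2/3}p(x_K(\theta))^{1/3}d\theta .$$
For a smooth, positively curved boundary it equals $\int_{\partial K}(p\kappa)^{1/3}ds$. For $p\equiv1$ it is the usual affine perimeter $\Omega(K)$; see \cite[Section 10.5]{Sch}.

We now define the counterparts of the Pickands and Piterbarg constants. For a triangle $\sT$ with one side marked as its base, let $\cC_0(\sT)$ consist of the members of $\cC(\sT)$ that contain the base. Put
$$\cH(S)=\E\sup_{C\in\cC_0(\sT)}e^{W(C)-|C|/2},\quad\text{where }|\sT|=S^3/8,\qquad\quad\cH=\lim_{S\to\infty}\frac{\ln\cH(S)}{S}.$$
By affine invariance, $\cH(S)$ does not depend on the shape of $\sT$.

Call a function $h:\R\to[0,\infty)$ \emph{admissible} if $h(x)+x^2/2$ is convex. Let $\cG_S$ be the set of admissible functions of period $S$, and let $A_h=\{(x,y):0\le x<S,\ 0\le y\le h(x)\}$. For $\gamma>0$ put
$$\cP^\gamma(S)=\E\sup_{h\in\cG_S}e^{W(A_h)-(1+\gamma)|A_h|/2},\qquad\quad\cP^\gamma=\lim_{S\to\infty}\frac{\ln\cP^\gamma(S)}{S}.$$

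\begin{theo}\label{Th0}
i) Both limits exist, $0<\cP^\gamma\le\cH<\infty$, and $\lim_{\gamma\downarrow0}\cP^\gamma=\cH$. Moreover, $\cH(S)\le e^{\cH S}$ for all $S>0$.\\
ii) If $\gamma>0$ and $\gamma_S=\gamma+o(1/S)$, then $\cP^{\gamma_S}(S)\sim e^{\cP^\gamma S}$ as $S\to\infty$.
\end{theo}

Let $K$ be a convex body, and let $X(C)$, $C\in\cC(K)$, be a centered Gaussian field with continuous trajectories. Suppose that its variance $\sigma^2(C)$ has maximum $1$, attained only at $C=K$. We impose the following smoothness condition.

\smallskip
{\bf K}. The curve $\partial K$ is $C^\infty$ with positive curvature, and $p$ is $C^\infty$.
\smallskip

\noindent We also assume that for some $\gamma>0$, as $\eta\downarrow0$,
\begin{align}
\E(X(C)-X(C'))^2&=(1+o(\sqrt\eta))\,\mu(C\sd C'),\label{cor}\\
1-\sigma^2(C)&=(\gamma+o(\sqrt\eta))\,\mu(K\setminus C),\label{var}
\end{align}
uniformly over $C,C'\in\cC(K)$ with $\mu(K\setminus C)\le\eta$ and $\mu(K\setminus C')\le\eta$.

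\begin{theo}\label{Th1}
If {\bf K}, \eqref{cor} and \eqref{var} hold, then
$$\pk{\sup_{C\in\cC(K)}X(C)>u}\sim\exp\left(\cP^\gamma\,\Omega_\mu(K)\,u^{2/3}\right)\Psi(u),\qquad u\to\infty.$$
\end{theo}

\subsubsection*{Discussion}
The scales in Theorem \ref{Th1} have a simple explanation. A cap of $K$ of area $u^{-2}$ has length of order $u^{-2/3}$ and depth of order $u^{-4/3}$. So about $u^{2/3}$ disjoint caps of this size fit along $\partial K$. In the classical theory a high exceedance selects one block of the parameter set, and the contributions of the blocks are added. Here a convex curve makes a choice in every cap, and the contributions are multiplied, with an interaction caused by convexity. Theorem \ref{Th0} ii) says that on a closed curve this interaction affects only the exponential rate.

\section{Maximum variance attained over a level set}

Let $D$ be a convex body, let $0<m<\mu(D)$, and put
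$$\cL=\{C\in\cC(D):\mu(C)=m\}.$$
Let $\cE$ be a closed family with $\cL\subset\cE\subset\cC(D)$. Let $X(C)$, $C\in\cE$, be a centered Gaussian field with continuous trajectories whose variance has maximum $1$, attained exactly on $\cL$. Assume that for every $K\in\cL$,
\begin{equation}\label{cor2}
\E(X(C)-X(C'))^2=(1+o(1))\,\mu(C\sd C'),\qquad C,C'\to K .
\end{equation}
We need no smoothness of $\partial D$, and no assumption on the rate at which the variance decreases away from $\cL$.

\begin{theo}\label{Th2}
Suppose that \eqref{cor2} holds. Then $\Omega_\mu$ attains a maximum $\Omega^*>0$ on $\cL$, and
$$\pk{\sup_{C\in\cE}X(C)>u}=\exp\left((\cH\,\Omega^*+o(1))\,u^{2/3}\right)\Psi(u),\qquad u\to\infty.$$
Further, let $\delta>0$, and let $\cE_\delta$ consist of the sets in $\cE$ at distance at least $\delta$ from $\{K\in\cL:\Omega_\mu(K)=\Omega^*\}$. Then for some $c>0$ and all large $u$,
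$$\pk{\sup_{C\in\cE_\delta}X(C)>u\ \Big|\ \sup_{C\in\cE}X(C)>u}\le e^{-cu^{2/3}}.$$
\end{theo}

\begin{remarks}
Theorem \ref{Th2} is less precise than Theorem \ref{Th1}, since we do not determine the factor $\exp(o(u^{2/3}))$. Nor do we obtain the exact asymptotics of Section 2 when {\bf K} fails, for instance for polygons. We do not know closed forms for $\cH$ and $\cP^\gamma$.
\end{remarks}

\section{Applications}

Let $D$ be a convex body. Besides $W$, we consider the pinned sheet
$$B(C)=W_P(C)-P(C)W_P(D),\qquad C\in\cC(D),$$
where $P$ is a probability measure on $D$ with a continuous positive density. This field is the weak limit of the empirical process of a sample from $P$, indexed by convex sets \cite{Bol,Dud}. Its supremum is therefore the limit of the corresponding one-sided Kolmogorov--Smirnov statistic.

\begin{sat}\label{P1}
Let $K$ be a convex body whose boundary is $C^\infty$ with positive curvature. Then, as $u\to\infty$,
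$$\pk{\sup_{C\in\cC(K)}W(C)>u\sqrt{|K|}}\sim\exp\left(\cP^1\frac{\Omega(K)}{|K|^{1/3}}u^{2/3}\right)\Psi(u).$$
If moreover $P$ is uniform, $K\subset D$ and $m=P(K)<1/2$, then
$$\pk{\sup_{C\in\cC(K)}B(C)>u\sqrt{m(1-m)}}\sim\exp\left(\cP^{1-2m}\frac{\Omega(K)}{((1-m)|K|)^{1/3}}u^{2/3}\right)\Psi(u).$$
\end{sat}

\begin{sat}\label{P2}
Let $0<T<|D|$, and suppose that $D$ contains an ellipse of area $T$. Then, as $u\to\infty$,
$$\ln\pk{\sup_{C\in\cC(D),\,|C|\le T}W(C)>u\sqrt T}=-\frac{u^2}{2}+(2\cH+o(1))(\pi u)^{2/3}.$$
Fix $\delta>0$. Conditionally on this event, with probability tending to one, every set at which the level is exceeded lies within distance $\delta$ of an ellipse of area $T$.
\end{sat}

\begin{sat}\label{P3}
As $u\to\infty$,
$$\ln\pk{\sup_{C\in\cC(D)}B(C)>u}=-2u^2+\Big(2^{4/3}\cH\max_{K\in\cC(D),\,P(K)=1/2}\Omega_P(K)+o(1)\Big)u^{2/3}.$$
If $P$ is uniform, the right-hand side is $-2u^2+(4\cH+o(1))(\pi u)^{2/3}$ for every convex body $D$.
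\end{sat}

\section{Proofs}

The symbol $\Q$ stands for a positive constant whose value may change at each occurrence. For a centered Gaussian field $Y$ on a set $E$ and a function $w$ on $E$, put
$$\cZ(Y,w;E)=\E\sup_{t\in E}\exp\left(Y(t)-\tfrac12\Var Y(t)-w(t)\right).$$
When no continuous version is specified, this means the supremum of the same expression over finite subsets of $E$. The functional $\cZ$ is subadditive in $E$.

For a family $\cA$ of sets, let $Z_\nu(\cA)=\cZ(W_\nu,0;\cA)$ be its Wills functional. We omit $\nu$ when it is Lebesgue measure. By Lemma \ref{comp}, $Z_\nu(\cA)$ depends only on the distances $\nu(A\sd A')$ and increases with them. If the members of $\cA$ agree outside the union of essentially disjoint sets $V_j$, then independence gives
\begin{equation}\label{prod}
Z_\nu(\cA)\le\prod_jZ_\nu(\{A\cap V_j:A\in\cA\}).
\end{equation}
Equality holds if every combination of traces occurs in $\cA$.

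For the fields of Sections 2 and 3, and a subfamily $\cF$ of the index set, put
$$\Lambda_\cF(u)=e^{-u^2/2}\,\E e^{u\sup_\cF X}=\cZ\left(uX,\tfrac12u^2(1-\sigma^2);\cF\right).$$
We write $\Lambda(u)$ when $\cF$ is the whole index set. Gaussian concentration gives
\begin{equation}\label{conc}
\E e^{\sup Y}\le\exp\left(\E\sup Y+\tfrac12\sup\Var Y\right).
\end{equation}
In particular, $\Lambda_\cF(u)\to0$ whenever $\sup_\cF\sigma<1$.

If $h$ is admissible, then for each $x$ there is a slope $s$ such that
\begin{equation}\label{semi}
h(x+t)\ge h(x)+st-t^2/2,\qquad t\in\R .
\end{equation}
Hence $h(x+t)\ge h(x)-t^2/2$ either for all $t\ge0$ or for all $t\le0$.

The first lemma lowers an admissible function to zero near a given point, by a local change that removes a definite amount of area. For bounded admissible $h$, let $\rho(h,x_0)$ be the least positive integer $\rho$ such that
$$h(x_0+t)\le\tfrac14\max(\rho,|t|)^2\qquad\text{for all }t\in\R.$$

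\begin{lem}\label{fill}
Let $r\ge\rho=\rho(h,x_0)$. There is an admissible $\tilde h\le h$ that vanishes on $[x_0-2r,x_0+2r]$ and equals $h$ outside $(x_0-10r,x_0+10r)$. The region between the two graphs lies in $[x_0-10r,x_0+10r]\times[0,25r^2]$ and has area at least $(\rho^3-1)/128$.
\end{lem}

\begin{proof}
Take $x_0=0$ and put $f(x)=h(x)+x^2/2$. Let $\tilde f$ be the largest convex function that is at most $f$ on $\R$ and at most $x^2/2$ on $[-2r,2r]$. The function $x^2/2$ satisfies both constraints. So $\tilde h=\tilde f-x^2/2$ is admissible, is at most $h$, and vanishes on $[-2r,2r]$.

Let $x\ge10r$, and let $\ell$ be a supporting affine function of $f$ at $x$. Then $\ell(x)\ge x^2/2$ and $\ell(x/2)\le f(x/2)\le3x^2/16$. Thus $\ell$ has slope at least $5x/8$, and $\ell(t)\le0$ for $t\le x/5$. It follows that $\ell$ satisfies both constraints, so $\tilde f(x)=f(x)$. The case $x\le-10r$ is symmetric. On $[-10r,10r]$ we have $h\le25r^2$.

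If $\rho\ge2$, minimality gives a point $t$ with $|t|<\rho$ and $h(t)>(\rho-1)^2/4\ge\rho^2/16$. By \eqref{semi}, $h\ge\rho^2/32$ on an interval of length $\rho/4$ with endpoint $t$. This interval lies in $[-2r,2r]$, which proves the area bound.
\end{proof}

\prooftheo{Th0} Write $F(h)=W(A_h)-(1+\gamma)|A_h|/2$.

\step{Step 1: the constant $\cH$} Let $\sT[a,b]$ be the triangle bounded by the tangents to the parabola $y=x^2/2$ at $x=a$ and $x=b$, with the chord as its base. Its area is $(b-a)^3/8$.

Take any $C_1\in\cC_0(\sT[0,S])$ and $C_2\in\cC_0(\sT[S,S+S'])$. Their union with the triangle inscribed in the parabola at $0,S,S+S'$ belongs to $\cC_0(\sT[0,S+S'])$. By the equality case of \eqref{prod},
$$\cH(S+S')\ge\cH(S)\cH(S').$$
Clearly $\cH(S)>1$, and Lemma \ref{ent} gives $\ln\cH(S)\le\Q S$. By Fekete's lemma, $\cH$ exists and equals $\sup_SS^{-1}\ln\cH(S)\in(0,\infty)$.

\step{Step 2: preliminary bounds} For a box $U=I\times[0,H]$, where $I$ has length $l$, let $\cA(U)$ be the family of traces on $U$ of subgraphs of admissible functions. Fix $x_0\in I$. The area-preserving map $(x,y)\mapsto(x,y+(x-x_0)^2/2)$ sends $U$ into a rectangle of area at most $lH+l^3$. It sends epigraphs of admissible functions to convex sets. Lemmas \ref{comp} and \ref{ent} therefore give
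\begin{equation}\label{box}
\ln Z(\cA(U))\le\Q(lH+l^3)^{1/3}.
\end{equation}
For the same reason, Dudley's entropy integral is finite on $\cA(U)$ and on its traces on any fixed Borel set. We use uniformly continuous versions of $W$ on these families.

Let $S\ge1$ and divide $[0,S]$ into $\lceil S\rceil$ equal intervals $I_j$. For $h\in\cG_S$ put $m_j=\lceil\max_{I_j}h\rceil$. By \eqref{semi}, $h(x)\le1+\int_{x-1}^{x+1}h$, so $\sum_jm_j\le\Q(S+|A_h|)$. We split $\cG_S$ according to the vector $(m_j)$ and apply \eqref{prod} and \eqref{box}. This yields
\begin{equation}\label{apriori}
1\le\cP^\gamma(S)\le e^{\gamma S/2}\Big(\sum_{i\ge0}e^{\Q(i+1)^{1/3}-\gamma i/\Q}\Big)^{\lceil S\rceil}\le e^{\Q_\gamma S}.
\end{equation}
Consequently, for $v>0$,
\begin{equation}\label{trunc}
\E\sup_{h\in\cG_S,\,|A_h|\ge v}e^{F(h)}\le e^{-\gamma v/4}\cP^{\gamma/2}(S)\le e^{-\gamma v/4+\Q_{\gamma/2}S}.
\end{equation}
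If $h\in\cG_S$ has maximum $H$, then \eqref{semi} also gives
\begin{equation}\label{height}
|A_h|\ge\tfrac12H\min(\sqrt H,S),\qquad |h'|^2\le2H\quad\text{a.e.}
\end{equation}

\step{Step 3: two circles and one circle} Steps 3--5 prove that
\begin{equation}\label{double}
\cP^\gamma(2S)\sim\cP^\gamma(S)^2,\qquad S\to\infty .
\end{equation}
Consider white noise on two sheets $[0,S)\times[0,\infty)\times\{1,2\}$. Their bases can be glued in two ways:
\begin{itemize}
\item[$(a)$] each base is closed into a circle of length $S$;
\item[$(b)$] the end of each base is joined to the beginning of the other, giving one circle of length $2S$.
\end{itemize}
Let $\cG^a$ and $\cG^b$ be the corresponding families of admissible periodic functions bounded by $S$. In both cases we view $h$ as a pair $(h_1,h_2)$ of functions on $[0,S)$, and $A_h$ as a subset of the two sheets. Put $M^a=\sup_{\cG^a}e^F$ and $M^b=\sup_{\cG^b}e^F$.

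By \eqref{height}, a function with maximum greater than $S$ has $|A_h|\ge S^{3/2}/2$. Hence \eqref{trunc} gives
\begin{equation}\label{MaMb}
\E M^a\sim\cP^\gamma(S)^2,\qquad\E M^b\sim\cP^\gamma(2S).
\end{equation}
We drop the superscript in statements that hold for both gluings.

Fix an integer $R\ge1$ and $\epsilon\in(0,1)$. Put
$$r_S=\lceil2\sqrt S\rceil,\qquad n=\lfloor S/(30r_S)\rfloor-1,\qquad x_k=30kr_S,\quad1\le k\le n,$$
and take $S$ so large that $r_S\ge5R$. Note that $n\to\infty$. Let $\rho_k(h)$ be the larger of the values of $\rho$ at the two points over $x_k$. Since $h\le S$, we have $\rho_k(h)\le r_S$. For $r\le r_S$ put
$$U_{k,r}=[x_k-10r,x_k+10r]\times[0,25r^2]\times\{1,2\}.$$
These sets are disjoint for different $k$.

If $\rho_k(h)\le r\le r_S$, we can apply Lemma \ref{fill} with radius $r$ on both sheets. As convexity is a local property, the resulting function $\tilde h$ belongs to the same family as $h$. It satisfies
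\begin{equation}\label{gain}
A_{\tilde h}\subset A_h,\qquad A_h\setminus A_{\tilde h}\subset U_{k,r},\qquad|A_h\setminus A_{\tilde h}|\ge(\rho_k(h)^3-1)/128 .
\end{equation}

The line $x=x_k$ divides $U_{k,R}$ into four boxes, two on each sheet. Let $G_k$ be the event that $\sup_{A\in\cA(U)}|W(A)|\le\epsilon$ for each of these four boxes $U$. A centered Gaussian measure on a separable Banach space charges every ball about the origin. So $q=\pk{G_k}$ is positive, and it depends only on $R$ and $\epsilon$. Define
$$\tau=\min\{k\le n:G_k\text{ occurs}\},\qquad M_k=\sup\{e^{F(h)}:h_1(x_k)=h_2(x_k)=0\},$$
with $\tau=\infty$ if no $G_k$ occurs.

Now exchange the two sheets over $[x_k,S)$. This preserves the law of the noise and each event $G_j$. It also maps the members of $\cG^a$ that vanish at both points over $x_k$ bijectively onto the members of $\cG^b$ with that property. Indeed, at $x=S$ the exchange turns one gluing into the other. At $x_k$ convexity is automatic, because a nonnegative function that vanishes there has left derivative at most $0$ and right derivative at least $0$. Therefore
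\begin{equation}\label{switch}
\E[M_k^a;\tau=k]=\E[M_k^b;\tau=k].
\end{equation}

\step{Step 4: vanishing at $x_\tau$ costs little} Let $V\subset U_{k,r}$ be a Borel set, and let $\mathfrak F$ be the $\sigma$-field generated by the noise outside $V$. Write
$$F(h)=Y(h)+\left(W(A_h\cap V)-\tfrac12|A_h\cap V|\right),$$
where
$$Y(h)=W(A_h\setminus V)-\tfrac12|A_h\setminus V|-\tfrac\gamma2|A_h|.$$
The field $Y$ is $\mathfrak F$-measurable. The other term is independent of $\mathfrak F$, and its exponential has mean one for each $h$. Using \eqref{box} for the upper bound, we get for every deterministic subfamily $\cG'$
\begin{equation}\label{cond}
\sup_{\cG'}e^{Y}\le\E\Big[\sup_{\cG'}e^F\,\Big|\,\mathfrak F\Big]\le e^{\Q r}\sup_{\cG'}e^{Y},
\end{equation}
with an absolute constant $\Q$. Put
$$N_{k,r}=\sup\{e^{F(h)}:\rho_k(h)=r\},\qquad g(r)=\gamma(r^3-1)/256 .$$

First let $\rho_k(h)\le R$, and form $\tilde h$ with radius $R$. On $G_k$ we have $F(h)\le F(\tilde h)+8\epsilon$ by \eqref{gain}. Hence $\max_{r\le R}N_{k,r}\le e^{8\epsilon}M_k$ on $G_k$.

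Next let $\rho_k(h)=r>R$. Form $\tilde h$ with radius $r$, and take $V=U_{k,r}\setminus U_{k,R}$. Then $\{\tau=k\}\in\mathfrak F$, and on this event \eqref{gain} gives $Y(h)\le Y(\tilde h)+8\epsilon-g(r)$. We apply the upper bound in \eqref{cond} to $N_{k,r}$ and the lower bound to $M_k$. This gives
$$\E[N_{k,r};\tau=k]\le e^{8+\Q r-g(r)}\,\E[M_k;\tau=k].$$
Together, the two cases yield
\begin{equation}\label{pin}
\E[M;\tau=k]\le(e^{8\epsilon}+\beta_R)\,\E[M_k;\tau=k],\qquad\beta_R=\sum_{r>R}e^{8+\Q r-g(r)}.
\end{equation}
Note that $\beta_R\to0$ as $R\to\infty$.

\step{Step 5: the event $\tau=\infty$ is negligible} Let $M_k^0$ be the supremum of $e^{F(h)}$ over the functions that vanish on $[x_k-10R,x_k+10R]$ on both sheets.

If $\rho_k(h)=r$, form $\tilde h$ with radius $r'=\max(r,5R)$, and take $V=U_{k,r'}$. Then $\tilde h$ is one of the functions defining $M_k^0$, and $Y(h)\le Y(\tilde h)-g(r)$. The event $\{\tau\ge k\}$ belongs to $\mathfrak F$. Applying \eqref{cond} and summing over $r$, we obtain
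\begin{equation}\label{finite}
\E[M;\tau\ge k]\le\Q_R\,\E[M_k^0;\tau\ge k],\qquad\Q_R=\sum_{r\ge1}e^{\Q\max(r,5R)-g(r)}<\infty .
\end{equation}
Both $M_k^0$ and $\{\tau\ge k\}$ are determined by the noise outside $U_{k,R}$, which is independent of $G_k$. Hence
$$\E[M;\tau=\infty]\le\E[M;\tau\ge k]\le\frac{\Q_R}{q}\E[M_k^0;\tau=k]\le\frac{\Q_R}{q}\E[M;\tau=k].$$
Summing over $k$ gives $\E[M;\tau=\infty]\le\Q_R(qn)^{-1}\E M$. With \eqref{pin} and \eqref{switch}, it follows that
$$\Big(1-\frac{\Q_R}{qn}\Big)\E M^a\le(e^{8\epsilon}+\beta_R)\sum_{k=1}^n\E[M_k^b;\tau=k]\le(e^{8\epsilon}+\beta_R)\,\E M^b .$$
The same inequality holds with $a$ and $b$ interchanged. Let $S\to\infty$, and then $R\to\infty$ and $\epsilon\to0$. In view of \eqref{MaMb}, this proves \eqref{double}.

\step{Step 6: conclusion} Define $\cP_0^\gamma(S)$ like $\cP^\gamma(S)$, with the restriction $h(0)=0$. Such functions can be concatenated, so $\cP_0^\gamma(S)$ is supermultiplicative in $S$. Also $\cP_0^\gamma(S)>1$. By \eqref{MaMb} and \eqref{finite}, the latter with $k=1$, $R=1$ and gluing $(a)$, we have for large $S$
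$$\cP_0^\gamma(S)\le\cP^\gamma(S)\le\Q\,\cP_0^\gamma(S).$$
Fekete's lemma and \eqref{apriori} now show that $\cP^\gamma$ exists and lies in $(0,\infty)$.

Put $e(S)=\ln\cP^\gamma(S)-\cP^\gamma S$. Since $e(S)=o(S)$, telescoping gives
$$e(S)=\sum_{j\ge0}2^{-j-1}\left(2e(2^jS)-e(2^{j+1}S)\right).$$
By \eqref{double} the right-hand side tends to $0$, which proves ii) for $\gamma_S=\gamma$. The function $\gamma'\mapsto\ln\cP^{\gamma'}(S)$ is convex, and by \eqref{apriori} it lies between $0$ and $\Q_{\gamma/2}S$ for $\gamma'\ge\gamma/2$. Its Lipschitz constant near $\gamma$ is therefore $O(S)$, and ii) follows in general.

If $h\in\cG_S$ and $h(0)=0$, the region between the graph of $h(x)+x^2/2$ over $[0,S]$ and its chord belongs to $\cC_0(\sT[0,S])$. Thus $\cP_0^\gamma(S)\le\cH(S)$, and $\cP^\gamma\le\cH$.

Conversely, fix $l>0$ and an integer $n\ge1$. Choose any member of $\cC_0(\sT[jl,(j+1)l])$ for each $0\le j<n$, and raise these sets by $l^2/8$. Their lower boundaries form the graph of $h(x)+x^2/2$ for some $h\in\cG_{nl}$ with $0\le h\le l^2/4$. Hence $\cP^\gamma(nl)\ge\cH(l)^ne^{-\gamma nl^3/8}$, and
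$$\cP^\gamma\ge l^{-1}\ln\cH(l)-\gamma l^2/8 .$$
Letting $\gamma\downarrow0$ and then $l\to\infty$ completes the proof of i). \QED

\prooftheo{Th1} Put $S=\Omega_\mu(K)u^{2/3}$. By Lemma \ref{taub}, it suffices to show that $\Lambda(u)\sim e^{\cP^\gamma S}$.

\step{Step 1: localization} Fix a small $\eta_0>0$. On the compact family $\{C:\mu(K\setminus C)\ge\eta_0\}$ we have $\sup\sigma<1$, so this family contributes $o(1)$ to $\Lambda(u)$. By \eqref{cor}, \eqref{var} and Lemmas \ref{comp} and \ref{ent}, the sets with $Nu^{-4/3}\le\mu(K\setminus C)\le\eta_0$ contribute at most $\exp((\Q-\gamma N/4)u^{2/3})$. For a sufficiently large constant $N$ we therefore have
$$\Lambda(u)=\Lambda_{\cE(u)}(u)+o(1),\qquad\cE(u)=\{C\in\cC(K):\mu(K\setminus C)<Nu^{-4/3}\}.$$
By continuity we may restrict $\cE(u)$ to bodies with $C^\infty$ boundary.

\step{Step 2: coordinates near $\partial K$} Parametrize $\partial K$ counterclockwise by $c(x)$, in such a way that
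$$d(x):=\det(c'(x),c''(x))=1/p(c(x)).$$
Then $dx=(p\kappa)^{1/3}ds$, so $c$ has period $\Omega_\mu(K)$. Put $b=d'/(3d)$ and $\mathbf n=c''-2bc'$. Since $\det(c',\mathbf n)=d>0$, the vector $\mathbf n$ points into $K$. Differentiating this determinant gives $\det(c',\mathbf n')=bd$. Hence $\mathbf n'=b\mathbf n-kc'$ for some smooth periodic function $k$.

For small $y_0>0$, the map $\Theta(x,y)=c(x)+y\mathbf n(x)$, $0\le y\le y_0$, is a diffeomorphism from a cylinder onto a collar of $\partial K$ in $K$. In these coordinates $\mu$ has density
\begin{equation}\label{jac}
p(\Theta(x,y))\,d(x)\,(1-k(x)y)=1+O(y).
\end{equation}
Let $f\ge0$ be smooth and periodic, with $f$ and $f'$ small, and let $z=c+f\mathbf n$. Put $\alpha=1-kf$ and $\beta=f'+bf$. Then
$$z'=\alpha c'+\beta\mathbf n,\qquad z''=(\alpha'+2b\alpha-k\beta)c'+(\alpha+\beta'+b\beta)\mathbf n .$$
Since $\beta'-b\beta=f''+(b'-b^2)f$, we obtain
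\begin{equation}\label{curv}
\frac{\det(z',z'')}{d}=\alpha(\alpha+\beta'-b\beta)-\beta(\alpha'-k\beta)=\alpha\left(1+f''+O(f+f'^2)\right).
\end{equation}
The choice of $\mathbf n$ has removed the term linear in $f'$. The simple closed curve $z$ bounds a convex set if and only if \eqref{curv} is nonnegative everywhere.

\step{Step 3: upper bound} Let $C\in\cE(u)$, and let $\varepsilon$ be its Hausdorff distance from $K$. Then $C$ misses a cap of $K$ of height $\varepsilon$. This cap has area at least $\varepsilon^{3/2}/\Q$, so $\varepsilon=O(u^{-8/9})$.

The tangent to $C$ at a point $z\in\partial C$ cuts off from $K$ a cap of height at most $\varepsilon$, and hence of diameter $O(\sqrt\varepsilon)$. So $z=\Theta(x,y)$ with $y=O(\varepsilon)$, and the outer normals of $C$ at $z$ and of $K$ at $c(x)$ differ by $O(\sqrt\varepsilon)$. The map $z\mapsto x$ is thus a local diffeomorphism of degree one. Consequently $\partial C$ is a curve $c+f\mathbf n$ with $f\ge0$ and $f+f'^2=O(u^{-8/9})$.

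Put $\delta=u^{-7/9}$, so that $\delta=o(1/S)$. By \eqref{curv}, $f''\ge-1-\delta$ for large $u$. Therefore
$$h_C(x)=(1+\delta)^{-1}u^{4/3}f(u^{-2/3}x)$$
belongs to $\cG_S$. On $\cE(u)$ the error $o(\sqrt\eta)$ in \eqref{cor} and \eqref{var} is $o(1/S)$. Together with \eqref{jac}, this gives, uniformly,
\begin{equation}\label{match}
\begin{aligned}
u^2\E(X(C)-X(C'))^2&=(1+o(1/S))\,|A_{h_C}\sd A_{h_{C'}}|,\\
u^2(1-\sigma^2(C))&=(\gamma+o(1/S))\,|A_{h_C}|.
\end{aligned}
\end{equation}
By Lemma \ref{comp}, there are $\lambda=1+o(1/S)$ and $\gamma'=\gamma+o(1/S)$ such that
$$\Lambda_{\cE(u)}(u)\le\E\sup_{h\in\cG_S}e^{\sqrt\lambda W(A_h)-\lambda(1+\gamma')|A_h|/2}=\cP^{\gamma'}(\lambda^{1/3}S).$$
The equality comes from the map $(x,y)\mapsto(\lambda^{1/3}x,\lambda^{2/3}y)$, which preserves admissibility and multiplies areas by $\lambda$. Since $\lambda^{1/3}S=S+o(1)$, Theorem \ref{Th0} gives $\Lambda(u)\le(1+o(1))e^{\cP^\gamma S}$.

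\step{Step 4: lower bound} Let $h\in\cG_S$ be smooth with $|A_h|\le NS$. By mollification, such functions are dense among all members of $\cG_S$ with $|A_h|\le NS$. By \eqref{height}, $h+h'^2=O(S^{2/3})$. So the function
$$f(x)=(1-\delta)u^{-4/3}h(u^{2/3}x)$$
satisfies $f+f'^2=O(u^{-8/9})$ and $1+f''\ge\delta$. By \eqref{curv}, for large $u$ the curve $c+f\mathbf n$ bounds a set $C\in\cC(K)$, and $\mu(K\setminus C)=O(u^{-4/3})$.

The relations \eqref{match} hold for this correspondence as well. We apply Lemma \ref{comp} in the opposite direction, and use \eqref{trunc} with $N$ large to remove the restriction on $|A_h|$. For suitable $\lambda=1+o(1/S)$ and $\gamma'=\gamma+o(1/S)$ with $\gamma'\ge\gamma$, this gives
$$\Lambda(u)\ge\cP^{\gamma'}(\lambda^{1/3}S)-o(1)\sim e^{\cP^\gamma S}.$$
The theorem follows. \QED

\medskip
For Theorem \ref{Th2} we need the growth rate of the Wills functional near an arbitrary convex body $K$. Let $\cN_r(K)$ be the family of compact convex sets at distance less than $r$ from $K$.

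\begin{lem}\label{local}
For every convex body $K$,
$$\lim_{r\downarrow0}\limsup_{a\to\infty}\frac{\ln Z_{a\mu}(\cN_r(K))}{a^{1/3}}\le\cH\,\Omega_\mu(K)\le\inf_{r>0}\liminf_{a\to\infty}\frac{\ln Z_{a\mu}(\cN_r(K))}{a^{1/3}}.$$
In particular, $\Omega_\mu$ is upper semicontinuous.
\end{lem}

\begin{proof}
Choose $\theta_0$ so that no $\theta_0+2\pi t$ with $t$ rational is an atom of $L_K$. For $n\ge5$ put $\delta=2\pi/n$ and $\theta_j=\theta_0+j\delta$. For a convex body $C$, let $C^-$ be the convex hull of the points $x_C(\theta_j)$. Let $C^+$ be the polygon bounded by the supporting lines of $C$ with normals $\theta_j$.

The region between $C^-$ and $C^+$ consists of $n$ possibly degenerate triangles $\sT_j(C)$, with bases $[x_C(\theta_j),x_C(\theta_{j+1})]$. The convex sets between $C^-$ and $C^+$ are obtained by attaching to $C^-$ an arbitrary member of each $\cC_0(\sT_j(C))$. Call this family $\cB(C)$. Let $p_j^-(C)$ and $p_j^+(C)$ be the minimum and maximum of $p$ on $\sT_j(C)$, and put $s_j^\pm(C)=2(p_j^\pm(C)|\sT_j(C)|)^{1/3}$. With $\cH(0)=1$, \eqref{prod} and Lemma \ref{comp} give
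\begin{equation}\label{sand}
\prod_j\cH(a^{1/3}s_j^-(C))\le Z_{a\mu}(\cB(C))\le\prod_j\cH(a^{1/3}s_j^+(C)).
\end{equation}

We claim that
\begin{equation}\label{riem}
\lim_{n\to\infty}\sum_js_j^\pm(K)=\Omega_\mu(K).
\end{equation}
The two sides of $\sT_j(K)$ other than the base meet at the angle $\pi-\delta$. Their lengths are
$$\int_{\theta_j}^{\theta_{j+1}}\frac{\sin(\theta_{j+1}-\theta)}{\sin\delta}L_K(d\theta)\qquad\text{and}\qquad\int_{\theta_j}^{\theta_{j+1}}\frac{\sin(\theta-\theta_j)}{\sin\delta}L_K(d\theta).$$
By Lebesgue's differentiation theorem, for almost every $\theta$ both lengths equal $\delta\varrho_K(\theta)/2+o(\delta)$, where $j$ is the index with $\theta\in[\theta_j,\theta_{j+1})$. So the step functions with values $s_j^\pm(K)/\delta$ converge almost everywhere to $\varrho_K^{2/3}p(x_K)^{1/3}$. These values are at most $\Q(L_K([\theta_j,\theta_{j+1}])/\delta)^{2/3}$. The step functions are therefore bounded in $L^{3/2}$, and \eqref{riem} follows by uniform integrability.

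For fixed $r$ and large $n$ we have $\cB(K)\subset\cN_r(K)$. The second inequality of the lemma now follows from \eqref{sand}, \eqref{riem} and the definition of $\cH$.

For the first inequality, fix $n$ and a small $r$. Divide $\cN_r(K)$ into $O(a^{2n})$ classes, according to the cells of a grid of mesh $1/a$ that contain the points $x_C(\theta_j)$. Choose a set $C_0$ in each class. For every $C$ in that class, the set $\operatorname{conv}(C\cup C_0^-)\cap C_0^+$ belongs to $\cB(C_0)$ and differs from $C$ by area $O(1/a)$. Lemma \ref{ent}, \eqref{sand} and the bound $\cH(S)\le e^{\cH S}$ give
$$\ln Z_{a\mu}(\cN_r(K))\le\cH a^{1/3}\sup_{C\in\cN_r(K)}\sum_js_j^+(C)+O(a^{1/4}).$$
The points $x_K(\theta_j)$ are unique, so $s_j^+(C)\to s_j^+(K)$ as $C\to K$. It remains to let $a\to\infty$, $r\downarrow0$ and $n\to\infty$, in this order.

Upper semicontinuity follows because $\cN_{r/2}(K')\subset\cN_r(K)$ whenever $K'\in\cN_{r/2}(K)$.
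\end{proof}

\prooftheo{Th2} The family $\cL$ is compact and contains a smooth, positively curved body. By Lemma \ref{local}, $\Omega_\mu$ attains a positive maximum on it.

\step{Upper bound} Let $\cF\subset\cE$ be closed, and let $\epsilon>0$. By \eqref{cor2} and Lemmas \ref{comp} and \ref{local}, each $K\in\cF\cap\cL$ has an open neighborhood whose contribution to $\Lambda_\cF(u)$ is at most $\exp((\cH\Omega_\mu(K)+\epsilon)u^{2/3})$ for large $u$. Finitely many of these neighborhoods cover $\cF\cap\cL$, and $\sup\sigma<1$ on the rest of $\cF$. Hence, with $\max\emptyset=0$,
\begin{equation}\label{up}
\limsup_{u\to\infty}u^{-2/3}\ln\Lambda_\cF(u)\le\cH\max_{K\in\cF\cap\cL}\Omega_\mu(K).
\end{equation}

\step{Lower bound} Let $K\in\cL$, and place the origin in its interior. Suppose first that $K$ lies in the interior of $D$. For $C$ near $K$, let $s(C)$ be the unique number with $\mu(s(C)C)=m$. Then $s(C)\to1$ as $C\to K$.

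Fix $\epsilon\in(0,1)$ and take $r$ small. The family $\cB=\{s(C)C:C\in\cN_r(K)\}$ is contained in $\cL$. By \eqref{cor2} and Lemma \ref{comp},
$$\Lambda(u)\ge Z_{(1-\epsilon)u^2\mu}(\cB).$$
Put $a=(1-\epsilon)^2u^2$. Divide $\cN_r(K)$ into $O(u^2)$ classes, on each of which $s(C)$ varies by at most $u^{-2}$. By subadditivity, one class $\cA$ satisfies $Z_{a\mu}(\cA)\ge Z_{a\mu}(\cN_r(K))/(\Q u^2)$.

Let $s_0$ be a value of $s$ on $\cA$. Each set $s_0C$, $C\in\cA$, differs from a member of $\cB$ by area $O(u^{-2})$. If $r$ is small enough, the continuity of $p$ gives $\mu(s_0C\sd s_0C')\ge(1-\epsilon)\mu(C\sd C')$. Lemmas \ref{ent} and \ref{comp} now yield
$$\Lambda(u)\ge e^{-\Q\sqrt u}Z_{(1-\epsilon)u^2\mu}(\{s_0C:C\in\cA\})\ge e^{-\Q\sqrt u}Z_{a\mu}(\cA).$$
Applying Lemma \ref{local} and letting $\epsilon\downarrow0$, we get
\begin{equation}\label{low}
\liminf_{u\to\infty}u^{-2/3}\ln\Lambda(u)\ge\cH\,\Omega_\mu(K).
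\end{equation}

For a general $K\in\cL$, put $K_t=(1-t)K+tD$, $0<t<1$. Since $K\ne D$, we have $K\subsetneq K_t\subset D$. So there are numbers $s_t<1$, tending to $1$ as $t\downarrow0$, with $\mu(s_tK_t)=m$. The body $s_tK_t$ lies in the interior of $D$.

In the plane, length measures and support points are additive under Minkowski sums. Thus $\varrho_{K_t}\ge(1-t)\varrho_K$ and $x_{K_t}\to x_K$ almost everywhere. It follows that $\liminf_{t\downarrow0}\Omega_\mu(s_tK_t)\ge\Omega_\mu(K)$, so \eqref{low} holds for all $K\in\cL$.

\step{Conclusion} By \eqref{up} and \eqref{low}, $\ln\Lambda(u)\sim\cH\Omega^*u^{2/3}$. Lemma \ref{taub} gives the first assertion. By Markov's inequality,
$$\pk{\sup_{C\in\cE_\delta}X(C)>u}\le e^{-u^2/2}\Lambda_{\cE_\delta}(u).$$
Upper semicontinuity gives $\max_{\cE_\delta\cap\cL}\Omega_\mu<\Omega^*$. The second assertion therefore follows from \eqref{up}. \QED

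\proofprop{P1} For the first formula, take $X=W/\sqrt{|K|}$ and $p=1/|K|$. Then \eqref{cor} and \eqref{var} hold exactly, with $\gamma=1$.

For the second, note that
\begin{equation}\label{bridge}
\Var B(C)=P(C)(1-P(C)),\qquad\E(B(C)-B(C'))^2=P(C\sd C')-(P(C)-P(C'))^2 .
\end{equation}
Take $X=B/\sqrt{m(1-m)}$ and $p=1/((1-m)|K|)$. Then \eqref{cor} and \eqref{var} hold with $\gamma=1-2m$ and errors $O(\eta)$. In both cases Theorem \ref{Th1} applies. \QED

\proofprop{P2} Apply Theorem \ref{Th2} with $X=W/\sqrt T$, $p=1/T$, $m=1$ and $\cE=\{C\in\cC(D):|C|\le T\}$. The affine isoperimetric inequality \cite[Section 10.5]{Sch} states that $\Omega(K)^3\le8\pi^2|K|$, with equality exactly for ellipses. Hence $\Omega^*=2\pi^{2/3}$, and the maximizers are the ellipses of area $T$ contained in $D$. \QED

\proofprop{P3} By \eqref{bridge}, Theorem \ref{Th2} applies to $X=2B$, with $\cE=\cC(D)$, $\mu=4P$ on $D$ and $m=2$. Evaluating at the level $2u$ gives the first formula.

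Every convex body $D$ contains an ellipse of area $\pi|D|/(3\sqrt3)>|D|/2$; see \cite{Ball}. For uniform $P$, the affine isoperimetric inequality therefore shows that the maximum in the formula equals $(2\pi)^{2/3}$. \QED

\section{Appendix}

The first lemma is a comparison of Slepian type. For $w=w'=0$ it is Theorem 4.1 of \cite{Mou}.

\begin{lem}\label{comp}
Let $Y$ and $Y'$ be centered Gaussian fields on $E$ with $\E(Y(s)-Y(t))^2\le\E(Y'(s)-Y'(t))^2$ for all $s,t$. If $w\ge w'$, then $\cZ(Y,w;E)\le\cZ(Y',w';E)$.
\end{lem}

\begin{proof}
We may assume that $E$ is finite, that $w=w'$, and that $Y$ and $Y'$ are independent. For $j\ge1$ let $G(x)=(\sum_te^{jx_t})^{1/j}$. Then $\sum_s\partial_s\partial_tG=\partial_tG$, and $\partial_s\partial_tG\le0$ for $s\ne t$.

Put $Y_\theta=\sqrt{1-\theta}\,Y+\sqrt\theta\,Y'$ and $\xi=Y_\theta-\frac12\Var Y_\theta-w$. Let $\Gamma$ be the covariance matrix of $Y'$ minus that of $Y$. Gaussian integration by parts gives
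$$\frac{d}{d\theta}\E G(\xi)=\frac12\sum_{s,t}\Gamma_{st}\E\partial_s\partial_tG-\frac12\sum_t\Gamma_{tt}\E\partial_tG=-\frac14\sum_{s\ne t}(\Gamma_{ss}+\Gamma_{tt}-2\Gamma_{st})\E\partial_s\partial_tG\ge0 .$$
Integrate over $\theta\in[0,1]$ and let $j\to\infty$.
\end{proof}

The next lemma rests on the entropy bound of Bronshtein \cite{Bro}; see also \cite{Dud}. By affine invariance it can be stated as follows. For every convex body $D$ and every $\varepsilon>0$, the family $\cC(D)$ has an $\varepsilon$-net for the distance $|A\sd B|$ with at most $\exp(\Q\sqrt{|D|/\varepsilon})$ elements, where $\Q$ is absolute.

\begin{lem}\label{ent}
Let $\nu$ have density at most $a$ on a convex body $D$. Let $\cA,\cB\subset\cC(D)$, and suppose that for each $A\in\cA$ there is $A^*\in\cB$ with $|A\sd A^*|\le\varepsilon$. Then, with an absolute constant $\Q$,
$$\ln Z_\nu(\cA)\le\ln Z_\nu(\cB)+\Q\sqrt a\,(\varepsilon|D|)^{1/4}+a\varepsilon/2 .$$
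In particular, $\ln Z_\nu(\cC(D))\le\Q(a|D|)^{1/3}$.
\end{lem}

\begin{proof}
Let $\mathcal D=\{A\sd A^*:A\in\cA\}$. For $A_1,A_2\in\cA$ we have
$$\nu(A_1\sd A_2)\le\nu(A_1^*\sd A_2^*)+\nu\big((A_1\sd A_1^*)\sd(A_2\sd A_2^*)\big).$$
We compare $W_\nu(A)$ with $W_\nu(A^*)+W_\nu'(A\sd A^*)$, where $W'_\nu$ is an independent copy of $W_\nu$. Lemma \ref{comp} gives $Z_\nu(\cA)\le Z_\nu(\cB)Z_\nu(\mathcal D)$.

The variances on $\mathcal D$ are at most $a\varepsilon$. By Dudley's entropy bound,
$$\E\sup_{\mathcal D}W_\nu\le\Q\sqrt a\int_0^{\sqrt{2\varepsilon}}|D|^{1/4}x^{-1/2}dx\le\Q\sqrt a\,(\varepsilon|D|)^{1/4}.$$
The first claim now follows from \eqref{conc}. For the second, let $\cB$ be an $\varepsilon$-net of $\cC(D)$ with $a\varepsilon=(a|D|)^{1/3}$, and use $Z_\nu(\cB)\le\#\cB$.
\end{proof}

The last lemma is a version of the relation between tails and Laplace transforms found by Lifshits \cite{Lif}. We include a proof of the form that we use.

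\begin{lem}\label{taub}
Let $M$ be the supremum of a bounded, separable, centered Gaussian field whose maximal variance is attained and equals $1$. Put $\Lambda(u)=e^{-u^2/2}\E e^{uM}$. If $\ln\Lambda(u)=O(u^{2/3})$, then $\pk{M>u}\sim\Lambda(u)\Psi(u)$ as $u\to\infty$.
\end{lem}

\begin{proof}
Let $\xi$ be a standard normal variable, with distribution function $\Phi$. By Ehrhard's inequality \cite{Ehr}, the function $v\mapsto\Phi^{-1}(\pk{M\le v})$ is concave. Hence $M$ has the law of $g(\xi)$ for a convex nondecreasing function $g$. Since $M$ dominates a standard normal variable, $\varphi(x)=g(x)-x$ is nonnegative, and it is convex. A shift of $\xi$ gives
$$\Lambda(u)=\E e^{u\varphi(u+\xi)}.$$
By Jensen's inequality, $\varphi(u)\le u^{-1}\ln\Lambda(u)=O(u^{-1/3})$. So $\varphi$ is nonincreasing, and its one-sided derivatives satisfy $|\varphi'(x)|\le2\varphi(x/2)/x=O(x^{-4/3})$ as $x\to\infty$.

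On the event $\{\xi\ge-u/2\}$ we thus have $u|\varphi(u+\xi)-\varphi(u)|\le\Q u^{-1/3}|\xi|$. Since $\varphi(x)\le\varphi(0)+\max(-x,0)$, the complementary event contributes to $\Lambda(u)$ at most
$$e^{u\varphi(0)}\left(\Psi(u/2)+e^{-u^2/2}\right)=o(1).$$
Therefore $\Lambda(u)\sim e^{u\varphi(u)}$.

Finally, for large $u$ we have $\pk{M>u}=\Psi(x_u)$, where $x_u+\varphi(x_u)=u$. The bounds above give $x_u=u-\varphi(u)+O(u^{-5/3})$. Hence $\Psi(x_u)\sim e^{u\varphi(u)}\Psi(u)$.
\end{proof}

\end{document}
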